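# Smooth conditional densities in the support of linear dependent tail-free processes

Claude

*Autonomous unpublished manuscript*

## Summary

The linear dependent tail-free process places a logistic regression at every node of a binary partition of the response space. We determine which positive conditional densities, continuously differentiable in the response, belong to its total variation support. The regressors may be any fixed finite set of continuous functions, including an intercept, on a compact connected predictor space. For a given normal centring distribution, the only such densities are those that ignore the predictors and one family of exponential tilts. A median-zero constraint leaves only the former. Mixing over all centring scales adds exactly one further class, consisting of two-sided Cox models with varying coefficients. If the data come from such a model, depend on the predictors, and have finite Kullback–Leibler divergence from a normal law, then the posterior for the scale collapses to zero under the default g-prior with logarithmically growing depth. Heteroscedastic normal regression lies outside the support of the median regression model for every choice of regressors.

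*Some key words*: Bayesian nonparametrics; Cox model; Density regression; Polya tree; Posterior consistency; Support.

## 1. Introduction

Suppose that a real response $y$ has distribution $G_x$ when the predictors take the value $x\in\mathcal X$. Jara & Hanson (2011) introduced a prior for $\{G_x:x\in\mathcal X\}$ that divides the line recursively at the quantiles of a normal distribution and models each division by a logistic regression on a design vector $d(x)$. This linear dependent tail-free process is easy to fit, and has since been used in survival analysis (Zhou et al., 2017) and meta-analysis (Flores & Müller, 2024). At any single value of $x$ it can approximate every density.

The support of a conditional prior, however, concerns all values of $x$ at once. Large support or consistency has been established for logistic Gaussian processes (Tokdar et al., 2010), dependent Dirichlet processes and related mixtures (Barrientos et al., 2012; Pati et al., 2013; Iturriaga et al., 2022), and conditional optional Polya trees (Ma, 2017). For tail-free processes, Proposition 2 of Jara & Hanson (2011) gives a sufficient condition for membership of the support. In the linear case it requires each logit to be a linear combination of the regressors, and those authors observe that a richer design enlarges the support. It does not seem to have been asked which smooth conditional densities satisfy these infinitely many conditions, or what is gained by the recommended mixing over the centring scale.

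We answer both questions for positive densities that are continuously differentiable in $y$, a compact connected predictor space, and an arbitrary fixed continuous design with an intercept. For a given partition, the only smooth way in which $G_x$ can vary with $x$ is along one explicit curve of distributions, and the curve is the same for every design. Mixing over the scale adds an infinite-dimensional class of hazard regression models, but only through the limit in which the scale tends to zero.

The main tool is a theorem about the dyadic log-odds of families of densities. The closest earlier result known to us is that of Marsaglia (1971). He showed that a random variable with independent binary digits, whose density is bounded away from zero on some interval, has a piecewise exponential density. Independence of the digits means that the log-odds agree within each level of the tree. We instead allow any finite-dimensional constraint across a family of densities, with no relation prescribed between the nodes.

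## 2. The support for a fixed partition

### 2·1. *Linear dependent tail-free processes*

Throughout, $\mathcal X\subset\mathbb R^q$ is compact and connected, and the predictors have a distribution $Q$ with support $\mathcal X$. The design $d:\mathcal X\to\mathbb R^r$ is continuous, its components are linearly independent, and their span $\mathcal V$ contains the constants. A link is a continuous increasing bijection $h:\mathbb R\to(0,1)$, and is logistic unless stated otherwise.

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions. For $\theta>0$ and a binary string $\epsilon$ of length $|\epsilon|=j\ge0$ representing the integer $k$, put
$$
B^\theta_\epsilon=\{y\in\mathbb R:k2^{-j}<\Phi(y/\theta)\le(k+1)2^{-j}\}.
$$

**Definition 1.** *The model $\mathcal M_\theta$ is the set of conditional distributions $G=\{G_x:x\in\mathcal X\}$ for which there are vectors $\beta_\epsilon\in\mathbb R^r$ with*
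$$
G_x(B^\theta_{\epsilon0})=h\{d(x)^{\rm T}\beta_\epsilon\}\,G_x(B^\theta_\epsilon)\quad\text{for all $x$ and $\epsilon$}.\tag{1}
$$
*The linear dependent tail-free process is the random element of $\mathcal M_\theta$ obtained from independent $\beta_\epsilon\sim N_r(0,W_\epsilon)$.*

We assume that the $W_\epsilon$ are positive definite and that
$$
\sum_{j\ge0}\max_{|\epsilon|=j}\operatorname{tr}W_\epsilon<\infty.\tag{2}
$$
The partially specified process of depth $J$ sets $\beta_\epsilon=0$ for $|\epsilon|\ge J$, and the median-zero process sets $\beta_\emptyset=0$. Both take values in $\mathcal M_\theta$.

For conditional distributions $G$ and $H$, write
$$
\|G-H\|=\int\sup_B|G_x(B)-H_x(B)|\,dQ(x),\qquad K(G,H)=\int {\rm D_{KL}}(G_x,H_x)\,dQ(x).
$$
Support refers to the distance $\|\cdot\|$. Weak convergence refers to the joint laws $Q(dx)G_x(dy)$. We write $G_x(y)$ for the distribution function, and $N_\theta$ for the conditional distribution equal to $N(0,\theta^2)$ at every $x$.

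**Definition 2.** *A conditional distribution $G$ is regular if $x\mapsto G_x$ is weakly continuous and each $G_x$ has a positive, continuously differentiable density $g(\cdot\mid x)$ on $\mathbb R$. It is predictor-free if $G_x$ does not depend on $x$.*

The first result reduces the support problem to a description of $\mathcal M_\theta$. Its second part is in the spirit of Lavine (1994) and Jara & Hanson (2011, Proposition 2). Appendix A contains the proof.

**Proposition 1.** (i) *For any link, a regular weak limit of members of $\mathcal M_\theta$ belongs to $\mathcal M_\theta$.*

(ii) *For the logistic link, every member of $\mathcal M_\theta$ that has Lebesgue densities is in the support of the fully specified process.*

### 2·2. *Densities with finite-dimensional log-odds*

A dyadic interval is a set $I=[k2^{-j},(k+1)2^{-j}]$ with integers $k$ and $j\ge0$. If $I_0$ and $I_1$ are its left and right halves, let
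$$
\eta_I(f)=\log\left(\int_{I_1}f\Big/\int_{I_0}f\right).
$$
Call a density exponential if it has the form $Ce^{\gamma u}$, in which case $\eta_I(f)=\gamma|I|/2$. The proof of the next result is in Appendix B.

**Theorem 1.** *Let $\mathcal F$ be a set of positive, continuously differentiable probability densities on an open interval $\mathcal I\subseteq\mathbb R$. Regard the $\eta_I$, for dyadic $I\subset\mathcal I$, as functions on $\mathcal F$.*

(i) *If the $\eta_I$ span a finite-dimensional space, then all but finitely many members of $\mathcal F$ are exponential.*

(ii) *Let $\psi:\mathbb R\to\mathbb R$ be infinitely differentiable, with $\psi'(0)\neq0$ and $\psi^{(m)}(0)\ne0$ for infinitely many $m$. If the $\psi\circ\eta_I$ span a finite-dimensional space, then $\mathcal F$ is finite.*

To see why (i) is plausible, suppose that $\ell=\log f$ is very smooth. With $|I|=2s$ and derivatives taken at the midpoint,
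$$
\eta_I=s\ell'+s^3(\ell'''+\ell'\ell'')/12+\cdots.
$$
Later coefficients involve $\ell''$ multiplied by ever higher powers of $\ell'$, and a finite-dimensional space should not contain them all unless $\ell''=0$. In the proof, the degree of such a term is measured by the order of a pole on an algebraic curve, and a rescaling argument replaces all derivatives beyond the first.

### 2·3. *Regular members of the model*

Call $G$ a tilt of scale $\theta$ if, for some $\gamma\in\mathcal V$,
$$
g(y\mid x)=\frac{\gamma(x)}{e^{\gamma(x)}-1}\exp\{\gamma(x)\Phi(y/\theta)\}\,\theta^{-1}\phi(y/\theta),\tag{3}
$$
where the first factor equals one when $\gamma(x)=0$. The following classification is derived in Appendix C.

**Theorem 2.** *Let $G$ be regular.*

(i) *For the logistic link, $G$ belongs to $\mathcal M_\theta$, or equivalently to the support of the fully specified process, if and only if it is predictor-free or a tilt of scale $\theta$. If $G\in\mathcal M_\theta$ has median zero at every $x$, it is predictor-free.*

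(ii) *Let $h$ be real analytic with $h'>0$, and suppose that $\psi(s)=h^{-1}\{1/(1+e^s)\}$ is not a polynomial. Then $G\in\mathcal M_\theta$ if and only if it is predictor-free.*

Adding regressors thus enlarges the choice of $\gamma$ in (3), but yields no new smooth way for the distribution to change. Part (ii) covers the probit, complementary log-log and Cauchy links. For these, $\psi(s)$ grows like $|s|^{1/2}$, $\log|s|$ and $e^{|s|}$, respectively, as $s\to-\infty$.

Differentiability cannot be weakened to local Lipschitz continuity. Replacing $\Phi(y/\theta)$ in (3) by $|\Phi(y/\theta)-1/2|$ and renormalizing gives a median-zero member of $\mathcal M_\theta$ with a single corner. Positivity is also needed, since a density that vanishes to second order at zero can be reweighted on the two half-lines.

## 3. The support of mixtures

### 3·1. *Scales bounded away from zero*

Jara & Hanson (2011) reduce the influence of the partition by giving $\theta$ a prior. This smooths the expected density (Hanson, 2006), but each realization still belongs to some $\mathcal M_\theta$. The support of the mixture therefore depends on the possible limits as $\theta$ varies. Large scales contribute nothing new, as shown in Appendix C.

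**Proposition 2.** *Let $a>0$. A regular weak limit of members of $\bigcup_{\theta\ge a}\mathcal M_\theta$ is predictor-free or a tilt.*

### 3·2. *Unrestricted scales*

When $\theta$ is small, the region away from the origin is reached through the two outermost branches of the tree. Each step along such a branch splits a short interval from a half-line, so the logistic regressions describe discrete hazards. That discrete logistic hazards become log-linear hazards under refinement goes back to Cox (1972). Here the coefficients may vary with the response, as in Zucker & Karr (1990). Put
$$
\lambda^+(y\mid x)=\frac{g(y\mid x)}{1-G_x(y)},\qquad\lambda^-(y\mid x)=\frac{g(y\mid x)}{G_x(y)}.
$$

**Definition 3.** *A regular $G$ is a two-sided Cox model if $x\mapsto\operatorname{logit}G_x(0)$ belongs to $\mathcal V$ and there are continuous functions $\beta^+$ and $\beta^-$ such that*
$$
\lambda^+(y\mid x)=\exp\{d(x)^{\rm T}\beta^+(y)\}\quad(y\ge0),\qquad\lambda^-(y\mid x)=\exp\{d(x)^{\rm T}\beta^-(y)\}\quad(y\le0).
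$$

Every regular predictor-free $G$ is of this form. Other examples are obtained by multiplying the standard normal hazard by $\exp\{d(x)^{\rm T}b(y)\}$, where $b$ is any smooth function with compact support in $(0,\infty)$. Appendix D shows that Definition 3 accounts for everything gained by mixing.

**Theorem 3.** *Let the prior for $\theta$ give positive probability to every open subinterval of $(0,\infty)$. Given $\theta$ and any other hyperparameters, let the process be fully specified and satisfy (2). For a regular $G$, the following are equivalent:*

(i) *$G$ is in the support of the mixture;*

(ii) *$G$ is a limit, in the distance $\|\cdot\|$, of members of $\bigcup_{\theta>0}\mathcal M_\theta$;*

(iii) *$G$ is a tilt or a two-sided Cox model.*

*A tilt that is also a two-sided Cox model is predictor-free.*

### 3·3. *Posterior behaviour of the scale*

The limit $\theta\to0$ affects inference under the prior as it is implemented. The default g-prior of Jara & Hanson (2011) has
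$$
W_\epsilon=\frac{2}{c\,\rho(|\epsilon|+1)}\,\Sigma_n^{-1},\qquad\Sigma_n=\frac1n\sum_{i=1}^nd(x_i)d(x_i)^{\rm T},\tag{4}
$$
where $c>0$ and $\rho$ is positive and increasing. Their suggested depth is $\log_2n$ minus a constant. The next result is established in Appendix E.

**Theorem 4.** *Let $(x_i,y_i)$ be independent with law $Q(dx)G_x(dy)$, where $G$ is a two-sided Cox model that is not predictor-free and $K(G,N_1)<\infty$. Use the partially specified process with covariances (4), where $\sum_j\rho(j)^{-1}<\infty$, and with depth $J_n\to\infty$ satisfying $2^{J_n}=O(n)$. Give $(\theta,c)$ a fixed proper prior with ${\rm pr}(\theta<a)>0$ for all $a>0$.*

*Then the posterior probability of every weak neighbourhood of $G$ tends to one in probability, and for every $a>0$,*
$$
{\rm pr}\{\theta<a\mid(x_1,y_1),\ldots,(x_n,y_n)\}\to1\quad\text{in probability}.
$$

In this situation $\theta$ does not estimate any scale of the data. The posterior attains weak consistency by making the centring distribution degenerate.

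Theorems 3 and 4 also hold for the median-zero process, provided that $G_x(0)=1/2$ for all $x$. The proofs are the same, because the approximations they use have the same first split as $G$.

## 4. Application

In median regression, $y=m(x)+e$ and the error distribution follows the median-zero process. Let $\mathcal R$ be the set of all resulting conditional distributions of $y$, allowing any measurable $m$, any $\theta>0$ and any finite or infinite depth. Appendix F proves that this set stays away from the simplest model with predictor-dependent errors.

**Corollary 1.** *Let $G_x=N\{\mu(x),\sigma(x)^2\}$, where $\mu$ is measurable and $\sigma$ is positive, continuous and nonconstant. For every design $d$ as in §2·1,*
$$
\inf_{H\in\mathcal R}\|G-H\|>0.
$$
*Hence some fixed neighbourhood of $G$ has posterior probability zero for every sample size and every prior on $\mathcal R$.*

The growth curve analysis of Jara & Hanson (2011, §4) uses this model with ages $x\in[1/2,6]$ and $d(x)=(1,x^2,x^{-2})^{\rm T}$. By Theorem 2, no regular error distribution in that model changes with age, whatever the depth and scale. By Corollary 1, the mixture cannot consistently estimate, in total variation, normal errors with standard deviation $\xi_0+\xi_1x^{-2}$ and $\xi_1\neq0$. This is the scale function of the parametric model with which it was compared. Replacing $d$ by a fixed basis of continuous splines, of any size, changes neither conclusion.

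## 5. Discussion

We have not evaluated the infimum in Corollary 1. It may be small for a rich design, so the results are compatible with good performance in moderate samples. They show that consistency in total variation over smooth conditional densities cannot be achieved by increasing the depth and mixing over $\theta$. Some further change is needed, such as a design whose dimension grows with $n$ or is given a prior. Such designs are not covered here.

Two other questions remain. We have not classified the continuous members of $\mathcal M_\theta$ that fail to be continuously differentiable. Also, the analysis of $\theta\to0$ uses total variation convergence, whereas weak convergence suffices for Propositions 1(i) and 2. Theorem 3 therefore makes no claim about the weak support of the unrestricted mixture.

## Appendix A. Proof of Proposition 1

**Lemma A1.** *Let $h$ be any link, let $G$ be regular, and let $G^n\to G$ weakly. Suppose that $a_n<b_n<c_n$ converge to $a<b<c$ in $[-\infty,\infty]$, and that $G^n_x(a_n,b_n]=h\{d(x)^{\rm T}\beta_n\}G_x^n(a_n,c_n]$ for all $x$. Then, for some $\beta$ and all $x$, $G_x(a,b]=h\{d(x)^{\rm T}\beta\}G_x(a,c]$.*

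*Proof.* The limiting law of $y$ has no atoms. Hence, for every continuous $\omega$ on $\mathcal X$,
$$
\int\omega(x)G^n_x(a_n,b_n]\,dQ\to\int\omega(x)G_x(a,b]\,dQ,
$$
and likewise for $(b_n,c_n]$.

Suppose that $\|\beta_n\|\to\infty$ and $\beta_n/\|\beta_n\|\to\xi$ along a subsequence. The function $d^{\rm T}\xi$ is not identically zero. If it is positive somewhere, let $\omega$ be its positive part. Then
$$
\int\omega(x)G^n_x(b_n,c_n]\,dQ\le\int\omega\,\{1-h(d^{\rm T}\beta_n)\}\,dQ\to0,
$$
although the left side has a positive limit. If it is negative somewhere, use its negative part and $(a_n,b_n]$.

Thus $\beta_n\to\beta$ along a subsequence, and $h(d^{\rm T}\beta_n)$ converges uniformly. The required identity holds after integration against each $\omega$. Both sides are continuous in $x$ and $Q$ has full support, so it holds everywhere. ∎

Applying Lemma A1 at each node proves Proposition 1(i).

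**Lemma A2.** *Suppose that $K(G,N_\theta)<\infty$, $H\in\mathcal M_\theta$ and $\delta>0$. Let $G^{\beta,J}$ be the logistic process of depth $J\le\infty$, with fixed covariances satisfying (2). There are $p>0$ and $J_0<\infty$ such that*
$$
{\rm pr}\{K(G,G^{\beta,J})<K(G,H)+\delta\}\ge p\qquad(J_0\le J\le\infty).
$$

*Proof.* With ${\rm kl}$ denoting the divergence between Bernoulli laws, put
$$
k_\epsilon(b)=\int G_x(B^\theta_\epsilon)\,{\rm kl}\big[G_x(B^\theta_{\epsilon0}\mid B^\theta_\epsilon),\,h\{d(x)^{\rm T}b\}\big]\,dQ(x).
$$
The partitions generate the Borel sets. The chain rule therefore gives $K(G,H)=\sum_\epsilon k_\epsilon(b_\epsilon)$ for any $H\in\mathcal M_\theta$ with coefficients $b_\epsilon$. In particular, $\sum_\epsilon k_\epsilon(0)<\infty$.

Since $d$ is bounded, the Hessian of $k_\epsilon$ is bounded by a constant times $\int G_x(B^\theta_\epsilon)\,dQ$. As $E(\beta_\epsilon)=0$,
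$$
E\{k_\epsilon(\beta_\epsilon)\}\le k_\epsilon(0)+C\operatorname{tr}(W_\epsilon)\int G_x(B^\theta_\epsilon)\,dQ.
$$
By (2), we may choose $J_0$ so that these bounds sum to less than $\delta/4$ over $|\epsilon|\ge J_0$. For every $J\ge J_0$, those nodes then contribute less than $\delta/2$ with probability at least $1/2$. Independently, the finitely many remaining nodes contribute less than $K(G,H)+\delta/2$ with a positive probability that does not depend on $J$. ∎

For Proposition 1(ii), let $G\in\mathcal M_\theta$ have densities, and obtain $G^j$ by setting its coefficients to zero for $|\epsilon|\ge j$. Martingale convergence at each $x$, followed by dominated convergence, gives $\|G^j-G\|\to0$. Also $K(G^j,N_\theta)\le j\log2$. Apply Lemma A2 with both distributions equal to $G^j$, and use Pinsker's inequality. ∎

## Appendix B. Proof of Theorem 1

### B·1. *An algebraic notion of degree*

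On a finite-dimensional space of functions on $\mathcal F$, every linear functional is a finite linear combination of point evaluations. Consequently such a space is closed under pointwise limits, and its linear functionals preserve pointwise limits and pointwise $o(\cdot)$ estimates. No uniformity over $\mathcal F$ will be needed.

Regard $\ell(u)=\log f(u)$ as a function of $f\in\mathcal F$. Let $\mathcal U$ be the complex span of the constants together with the $\eta_I$ in case (i), or the $\psi\circ\eta_I$ in case (ii). As $I=[u,u+2s]$ shrinks to $u_*$, we have $\eta_I/s\to\ell'(u_*)$ pointwise. It follows in both cases that $\ell'(u_*)\in\mathcal U$.

Let $\mathcal S\subseteq\mathcal U$ be the complex span of the $\ell'(u)$, and let $\mathcal T\subseteq\mathcal S$ be the span of their differences. The map $u\mapsto\ell'(u)$ is continuous into $\mathcal S$, so the increments of $\ell$ also belong to $\mathcal S$. A density is exponential exactly when every member of $\mathcal T$ vanishes at it. Let $\mathcal A$ be the algebra generated by $\mathcal S$ and the constants. Let $\mathcal A_m$ be its finite-dimensional subspace of polynomials of degree at most $m$ in members of $\mathcal S$.

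**Lemma B1.** *If $\mathcal F$ is infinite, there is a $\mathbb C$-algebra homomorphism $\iota$ from $\mathcal A$ to the field of Laurent series $\mathbb C((t))$ such that some member of $\iota(\mathcal S)$ has a pole. If no member of $\mathcal F$ is exponential, we may also arrange that $\iota(\mathcal T)\ne\{0\}$.*

*Proof.* A basis of $\mathcal S$ maps $\mathcal F$ into $\mathbb C^p$, where $p=\dim\mathcal S$. This map is injective, because $\ell'$ determines a probability density. The algebra $\mathcal A$ is the coordinate ring of the Zariski closure of the image.

Some irreducible component of the closure contains infinitely many image points, and so has positive dimension. Choose an image point $z_0$ in that component, and an irreducible algebraic curve in the component passing through $z_0$. Some coordinate is nonconstant on the curve, and therefore has a pole on the associated compact Riemann surface. Define $\iota$ by restriction to the curve, followed by expansion in a local parameter $t$ at that pole.

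If $z_0$ represents a nonexponential density, some member of $\mathcal T$ is nonzero at $z_0$. Its expansion is then nonzero. ∎

For $A\in\mathcal A$, let $[A]_N$ be the coefficient of $t^{-N}$ in $\iota(A)$. Let $\deg A$ be the largest $N$ with $[A]_N\ne0$, or $-\infty$ if there is none. By finite dimensionality,
$$
a=\max_{\mathcal S}\deg\ge1,\qquad N_0=\max_{\mathcal U\cap\mathcal A}\deg
$$
are finite. For $N>N_0$, the functional $[\cdot]_N$ vanishes on $\mathcal U\cap\mathcal A$. It therefore extends to a linear functional $L_N$ on $\mathcal U+\mathcal A$ that vanishes on $\mathcal U$. On each $\mathcal U+\mathcal A_m$, the functional $L_N$ is a finite combination of evaluations.

### B·2. *Proof of part (i)*

Remove the exponential members of $\mathcal F$, and suppose that infinitely many densities remain. Apply §B·1 to the remaining set. Then $b=\max_{\mathcal T}\deg$ is an integer, possibly negative, with $b\le a$. The complex-valued functions
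$$
w(u)=[\ell'(u)]_a,\qquad v(u)=[\ell'(u)]_b
$$
are continuous, $w$ is not identically zero, and $v$ is not constant.

There is a dyadic $I^*\subset\mathcal I$ on which $w$ has no zero and $v$ is not constant. If $b<a$, this is clear because $w$ is constant. If $b=a$, then $v=w$. Failure of the claim would make $w$ locally constant wherever it is nonzero. A nonempty level set would then be both open and closed, making $w$ constant, which is a contradiction.

*Step 1: choice of intervals.* For dyadic $I\subseteq I^*$, let $c_I$ be the mean of $v$ over the right half of $I$ minus its mean over the left half. Put
$$
M_j=\max\{|c_I|:I\subseteq I^*,\ |I|\le2^{-j}\}.
$$
The maximum is attained because $v$ is uniformly continuous on $I^*$.

We cannot have $M_j=o(2^{-j})$. This is a classical fact about Haar coefficients (Golubov, 1964), which has a short proof. On a closed dyadic interval of length $2^{-j}$, the function $v$ differs from its mean by at most $\sum_{k\ge j}M_k/2$. If this were $o(2^{-j})$, adding over adjacent intervals and letting $j\to\infty$ would make $v$ constant on $I^*$.

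Choosing maximizers along a suitable subsequence, we obtain $\delta>0$ and intervals $I_n=[u_n,u_n+2s_n]$, with $s_n\to0$ and $u_n\to u_*\in I^*$, such that $c_n=c_{I_n}$ satisfies
$$
|c_n|\ge\delta s_n,\qquad|c_I|\le|c_n|\quad(I\subseteq I_n).\tag{B1}
$$

Let $\Lambda$ be a primitive of $v$. For $0\le z\le2$, define
$$
\Gamma_n(z)=\frac{\Lambda(u_n+s_nz)-\Lambda(u_n)-z\{\Lambda(u_n+2s_n)-\Lambda(u_n)\}/2}{s_nc_n}.
$$
Then $\Gamma_n(0)=\Gamma_n(2)=0$ and $\Gamma_n(1)=-1/2$. Level $k\ge0$ of the Faber–Schauder expansion of $\Gamma_n$ consists of $2^k$ nonoverlapping tent functions. By (B1), their heights have modulus at most $2^{-k-1}$. A diagonal argument thus gives a subsequence converging uniformly to a continuous function $\Gamma$. The function
$$
\Psi(z)=\Gamma(1+z)-\Gamma(1)-\Gamma(z)\qquad(0\le z\le1)
$$
satisfies
$$
\Psi(0)=0,\qquad\Psi(1)=1.\tag{B2}
$$

*Step 2: a cumulant identity.* Let $U$ be uniform on $(0,1)$. Suppressing $n$, put
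$$
Z_i=\ell(u_n+is_n+s_nU)-\ell(u_n+is_n)\quad(i=0,1),\qquad D=Z_1-Z_0.
$$
The $Z_i$ take values in $\mathcal S$. The variable $D$ takes values in $\mathcal T$, being an integral of differences of $\ell'$. Moreover,
$$
\eta_{I_n}=\ell(u_n+s_n)-\ell(u_n)+\log E(e^{Z_1})-\log E(e^{Z_0}).
$$

Let $\kappa_j$ denote the $j$th cumulant, put $\Delta_j=\kappa_j(Z_1)-\kappa_j(Z_0)$, and fix $m$. For each $f$, both $Z_0/s_n$ and $Z_1/s_n$ converge uniformly to $\ell'(u_*)U$. Hence $\Delta_{m+1}=o(s_n^{m+1})$. Expanding the two cumulant generating functions to order $m+1$ gives, pointwise on $\mathcal F$,
$$
\eta_{I_n}-\{\ell(u_n+s_n)-\ell(u_n)\}-\sum_{j=1}^m\frac{\Delta_j}{j!}=o(s_n^{m+1}).\tag{B3}
$$

Write $\kappa$ for the joint cumulant, extended multilinearly to complex variables, and $Z^{(k)}$ for $k$ repetitions of the argument $Z$. Telescoping gives
$$
\Delta_j=\sum_{k=0}^{j-1}\kappa\big(D,Z_0^{(k)},Z_1^{(j-1-k)}\big).
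$$
Expand $D$ in a basis of $\mathcal T$, and the $Z_i$ in a basis of $\mathcal S$. This expresses $\Delta_j$ as a linear combination of products of one member of $\mathcal T$ and $j-1$ members of $\mathcal S$. Thus $\deg\Delta_j\le b+(j-1)a$. For $N=b+(m-1)a$, multiplication of the top coefficients gives
$$
[\Delta_m]_N=\sum_{k=0}^{m-1}\kappa\big([D]_b,[Z_0]_a^{(k)},[Z_1]_a^{(m-1-k)}\big).\tag{B4}
$$

Take $m$ so large that $N>N_0$. The left side of (B3) lies in $\mathcal U+\mathcal A_m$, and $L_N$ annihilates every term except that involving $\Delta_m$. By (B1),
$$
[\Delta_m]_N=o(s_n^{m+1})=o(s_n^m|c_n|).
$$
On the other hand, uniformly in $U$,
$$
\frac{[Z_i]_a}{s_n}\to w(u_*)U,\qquad\frac{[D]_b}{s_nc_n}=\Gamma_n(1+U)-\Gamma_n(1)-\Gamma_n(U)\to\Psi(U).
$$
Dividing (B4) by $s_n^mc_n$ and passing to the limit gives $m\,w(u_*)^{m-1}\kappa\{\Psi(U),U^{(m-1)}\}=0$. Since $w(u_*)\ne0$ and $\Psi$ does not depend on $m$,
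$$
\kappa\{\Psi(U),U^{(k)}\}=0\quad\text{for all sufficiently large }k.\tag{B5}
$$

*Step 3: the contradiction.* The function
$$
R(z)=E\{\Psi(U)e^{zU}\}/E(e^{zU})
$$
is real analytic on $\mathbb R$, and its $k$th derivative at zero is the cumulant in (B5). It is therefore a polynomial. Being bounded, it is constant. But $R(z)$ tends to $\Psi(0)$ as $z\to-\infty$ and to $\Psi(1)$ as $z\to\infty$, contradicting (B2). ∎

### B·3. *Proof of part (ii)*

Suppose that $\mathcal F$ is infinite. Choose $u_*$ with $[\ell'(u_*)]_a\ne0$, and $m$ with $ma>N_0$ and $\psi^{(m)}(0)\ne0$. For $I=[u,u+2s]$, put
$$
Y_i=\frac{\ell(u+is+sU)-\ell(u)}{s}\quad(i=0,1),\qquad F_I(z)=\psi\{\log E(e^{zY_1})-\log E(e^{zY_0})\}.
$$
Then $F_I(s)=\psi(\eta_I)$. The derivative $F_I^{(j)}(0)$ is a combination of products of moments of total order $j$, so it belongs to $\mathcal A_j$.

As $I$ shrinks to $u_*$, we have $Y_i\to(i+U)\ell'(u_*)$ uniformly in $U$, for each $f$. Hence $F_I$ and each of its derivatives converge locally uniformly to $\psi\{z\ell'(u_*)\}$ and its derivatives. By Taylor's theorem, pointwise on $\mathcal F$,
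$$
s^{-m}\Big\{\psi(\eta_I)-\sum_{j<m}F_I^{(j)}(0)\frac{s^j}{j!}\Big\}\to\frac{\psi^{(m)}(0)}{m!}\,\ell'(u_*)^m.
$$
Both sides lie in $\mathcal U+\mathcal A_m$. The functional $L_{ma}$ vanishes on the left side, but equals $\psi^{(m)}(0)[\ell'(u_*)]_a^m/m!\ne0$ on the right. This is a contradiction. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Let $G\in\mathcal M_\theta$ be regular, and let $f_x$ be the density of $\Phi(y/\theta)$ on $(0,1)$. By (1), the function $x\mapsto\psi\{\eta_I(f_x)\}$ belongs to $\mathcal V$, where $\psi(s)=h^{-1}\{1/(1+e^s)\}$.

For the logistic link, $\psi(s)=-s$. Theorem 1(i) shows that $\{f_x:x\in\mathcal X\}$ contains only finitely many nonexponential densities. The set of $x$ giving any one of them is closed. So is the set where $f_x$ is exponential, because this is the set where the continuous functions $\eta_I(f_x)/|I|$ all agree. These finitely many disjoint closed sets cover the connected space $\mathcal X$, so one of them is all of $\mathcal X$. Thus $G$ is predictor-free, or (3) holds with $\gamma(x)=2\eta_I(f_x)/|I|$, which belongs to $\mathcal V$.

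Conversely, both kinds satisfy (1), and Proposition 1 gives the equivalence with the support. Under (3), $G_x(0)=1/(1+e^{\gamma(x)/2})$, so median zero forces $\gamma=0$.

In case (ii), $\psi$ is real analytic with $\psi'(0)\ne0$. As it is not a polynomial, it has infinitely many nonzero derivatives at zero. Theorem 1(ii) leaves finitely many distinct $G_x$, and connectedness leaves one. The converse holds because $\mathcal V$ contains the constants. ∎

*Proof of Proposition 2.* Let $G^n\in\mathcal M_{\theta_n}$ converge weakly to $G$. We may assume that $\theta_n\to\theta\in[a,\infty]$. If $\theta<\infty$, Lemma A1 gives $G\in\mathcal M_\theta$, and Theorem 2 applies.

If $\theta=\infty$, choose integers $j_n\to\infty$ such that, along a subsequence, $(2\pi)^{1/2}\theta_n2^{-j_n}\to\tau\in[1,2]$. For every real $z$,
$$
\theta_n\Phi^{-1}(1/2+2^{-j_n}z)\to\tau z.
$$
For each dyadic $I\subset\mathbb R$, the interval $1/2+2^{-j_n}I$ is eventually a dyadic subinterval of $(0,1)$. Lemma A1 therefore shows that $x\mapsto\eta_I(f_x)$ belongs to $\mathcal V$, where now $f_x(u)=\tau g(\tau u\mid x)$.

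Apply Theorem 1(i) with $\mathcal I=\mathbb R$. No probability density on $\mathbb R$ is exponential, so there are finitely many distinct $G_x$. By connectedness, $G$ is predictor-free. ∎

## Appendix D. Proof of Theorem 3

For a given $\theta$, put $y_k=\theta\Phi^{-1}(1-2^{-k})$ and $C_k=(y_k,y_{k+1}]$ for $k\ge1$. The tree splits $(y_k,\infty)$ into $C_k$ and $(y_{k+1},\infty)$. The standard normal hazard is at least $(2/\pi)^{1/2}>\log2$ on $[0,\infty)$, and its integral over $C_k/\theta$ is $\log2$. Hence $|C_k|\le\theta$.

Clearly (i) implies (ii).

*Proof that (ii) implies (iii).* Let $G^n\in\mathcal M_{\theta_n}$ and $\|G^n-G\|\to0$. By Proposition 2, we may assume that $\theta_n\to0$. Along a subsequence, $G^n_x\to G_x$ in total variation for all $x$ in a set $\mathcal X'$ with $Q(\mathcal X')=1$. This set is dense. We can therefore choose $x_1,\ldots,x_r\in\mathcal X'$ such that the $d(x_i)$ form a basis of $\mathbb R^r$, and write $d(x)=\sum_ia_i(x)d(x_i)$ with $a_i\in\mathcal V$.

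Using the partition of scale $\theta_n$, define
$$
\lambda_n(y\mid x)=\frac{G^n_x(C_k)}{|C_k|\,G^n_x(y_{k+1},\infty)}\qquad(y\in C_k).
$$
By (1), $\log\lambda_n(y\mid\cdot)\in\mathcal V$, so
$$
\log\lambda_n(y\mid x)=\sum_{i=1}^ra_i(x)\log\lambda_n(y\mid x_i).\tag{D1}
$$

For $x\in\mathcal X'$, we have $\sum_k|G_x^n(C_k)-G_x(C_k)|\to0$. Since the mesh tends to zero, the step function with values $G^n_x(C_k)/|C_k|$ converges to $g(\cdot\mid x)$ in $L^1$ on bounded subintervals of $(0,\infty)$. The tail probabilities converge uniformly. Thus $\lambda_n(\cdot\mid x)\to\lambda^+(\cdot\mid x)$ locally in measure.

It follows that $\lambda^+$ satisfies (D1) for each $x\in\mathcal X'$ and almost every $y>0$, and hence for every $y\ge0$ by continuity. So there is a continuous $\beta^+$ such that, for $x\in\mathcal X'$ and $y\ge0$,
$$
1-G_x(y)=\{1-G_x(0)\}\exp\Big[-\int_0^y\exp\{d(x)^{\rm T}\beta^+(z)\}\,dz\Big].
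$$
Both sides are continuous in $x$, so the identity extends to $\mathcal X$. The negative half-line is treated in the same way. Finally, Lemma A1 at the root shows that $x\mapsto\operatorname{logit}G_x(0)$ belongs to $\mathcal V$. ∎

**Lemma D1.** *If $G$ is a two-sided Cox model, then $\inf_H\|G-H\|\to0$ as $\theta\to0$, where $H$ ranges over the members of $\mathcal M_\theta$ that have densities. If also $K(G,N_1)<\infty$, then $\inf_HK(G,H)\to0$.*

*Proof.* Fix $T>0$, and let $T_\theta$ be the first $y_k$ that is at least $T$. Give $H$ the same first split as $G$. For $y_k<T_\theta$, require
$$
H_x(C_k)/H_x(y_{k+1},\infty)=|C_k|\,\lambda^+(y_k\mid x),
$$
and let $H_x$ be uniform within $C_k$. On $(T_\theta,\infty)$, let its density be proportional to $\phi$. Make the corresponding construction on the negative half-line. The displayed odds have logarithms in $\mathcal V$, and all other splits below the root are free of $x$. Hence $H\in\mathcal M_\theta$.

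For $y_k\le T_\theta$,
$$
H_x(y_k,\infty)=\{1-G_x(0)\}\prod_{i<k}\{1+|C_i|\lambda^+(y_i\mid x)\}^{-1}.
$$
The hazard is positive and jointly continuous on $[0,T+1]\times\mathcal X$. Taking logarithms and using Riemann sums gives $H_x(y_k,\infty)/G_x(y_k,\infty)\to1$ as $\theta\to0$, uniformly in $x$ and in these $k$. For $y_k<T_\theta$, the density of $H_x$ on $C_k$ is $\lambda^+(y_k\mid x)H_x(y_{k+1},\infty)$. The ratio of the density of $H_x$ to $g(\cdot\mid x)$ therefore tends to one, uniformly in $x$ and in $|y|<T_\theta$. Consequently
$$
\limsup_{\theta\to0}\|G-H\|\le\int G_x(|y|>T)\,dQ.
$$

With $p_x=G_x(T_\theta,\infty)$, the right tail contributes
$$
\int_{T_\theta}^\infty g\log(g/\phi)\,dy+p_x\log\frac{1-\Phi(T_\theta)}{p_x}+o(1)
$$
to ${\rm D_{KL}}(G_x,H_x)$, uniformly in $x$. The middle term is at most $1-\Phi(T)$. The left tail is similar, so
$$
\limsup_{\theta\to0}K(G,H)\le\iint_{|y|>T}g\,|\log(g/\phi)|\,dy\,dQ+2\{1-\Phi(T)\}.
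$$
Letting $T\to\infty$ proves both assertions. ∎

*Proof that (iii) implies (i).* Given $\delta>0$, there is an open interval of values of $\theta$ for which $\mathcal M_\theta$ contains an $H$ with densities and $\|G-H\|<\delta$. For a Cox model this is Lemma D1. For a tilt it follows from the continuity of (3) in $\theta$ and Scheffé's lemma. Apply Proposition 1(ii) conditionally on the hyperparameters, and integrate. ∎

*Proof of the last assertion.* Suppose that (3) is a Cox model and that $\gamma$ is not constant. By connectedness, there are $x_0,\ldots,x_r$ for which the numbers $\gamma_j=\gamma(x_j)$ have distinct nonzero absolute values. Choose $a_j$, not all zero, with $\sum_ja_jd(x_j)=0$. Then $\sum_ja_j=0$, and $\sum_ja_j\log\lambda^+(y\mid x_j)=0$ for $y>0$.

With $z=1-\Phi(y/\theta)$, we have $\lambda^+(y\mid x_j)=\theta^{-1}\phi(y/\theta)\gamma_j/(e^{\gamma_jz}-1)$. Differentiation in $z$ gives
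$$
\sum_j\frac{a_j\gamma_j}{1-e^{-\gamma_jz}}=0
$$
for $0<z<1/2$, and hence as an identity of meromorphic functions. Among the terms with $a_j\ne0$, the one with the largest $|\gamma_j|$ has a pole at $2\pi{\rm i}/\gamma_j$ that no other term shares. This is a contradiction. ∎

## Appendix E. Proof of Theorem 4

We adapt the argument of Schwartz (1965) to a prior that depends on $n$ and on the predictors. Let $P_n^A$ be the prior on $(\theta,c,\beta)$ obtained by replacing $\Sigma_n$ in (4) with a positive definite matrix $A$. The number of regression coefficients is $\nu_n=r(2^{J_n}-1)=O(n)$. The matrix $\Sigma=\int d(x)d(x)^{\rm T}\,dQ(x)$ is positive definite, and
$$
(1-\zeta_n)\Sigma\le\Sigma_n\le(1+\zeta_n)\Sigma
$$
for some $\zeta_n\to0$ almost surely. The event that $\Sigma_n$ is singular can therefore be ignored. Write $H$ for the conditional distribution determined by the parameters, and $R_n$ for its likelihood ratio to $G$.

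*The denominator.* The entropy inequality applied to $y^2/4$ shows that $y$ has a finite second moment under $G$. Thus $K(G,N_\theta)<\infty$ for every $\theta$. Fix $\delta>0$. By Lemmas D1 and A2, for all sufficiently small $\theta$ and every $c$,
$$
\liminf_nP_n^\Sigma\{K(G,H)<\delta\mid\theta,c\}>0.
$$
By Fatou's lemma, the same is true without conditioning. Under $P_n^\Sigma$, the variable
$$
S_n=\tfrac12\sum_{|\epsilon|<J_n}c\,\rho(|\epsilon|+1)\,\beta_\epsilon^{\rm T}\Sigma\beta_\epsilon
$$
is chi-squared with $\nu_n$ degrees of freedom. Hence the sets $E_n=\{K(G,H)<\delta,\ S_n\le2\nu_n\}$, which do not depend on the data, satisfy $\liminf_nP_n^\Sigma(E_n)>0$. On $E_n$,
$$
dP_n^{\Sigma_n}/dP_n^\Sigma\ge(1-\zeta_n)^{\nu_n/2}e^{-\zeta_n\nu_n}=e^{-o(n)}
$$
almost surely. Jensen's inequality now gives
$$
\log\int R_n\,dP_n^{\Sigma_n}\ge-o(n)+\int\log R_n\,dP_n^\Sigma(\cdot\mid E_n).
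$$

For parameters in $E_n$, Pinsker's inequality bounds the expected absolute loglikelihood ratio of one observation by $\delta+(2\delta)^{1/2}$. By Markov's inequality, the last integral is below $-n\alpha/2$ with probability at most $2\{\delta+(2\delta)^{1/2}\}/\alpha$. Since $\delta$ is arbitrary, for every $\alpha>0$,
$$
{\rm pr}\Big(\int R_n\,dP_n^{\Sigma_n}\ge e^{-n\alpha}\Big)\to1.\tag{E1}
$$

*The numerator.* Let $\mathcal N$ be a weak neighbourhood of $G$. Hoeffding's inequality, applied to finitely many bounded continuous functions of $(x,y)$, gives tests $T_n\in\{0,1\}$ and $\alpha_0>0$ such that $E_G(T_n)\to0$ and $E_H(1-T_n)\le e^{-n\alpha_0}$ for all $H\notin\mathcal N$.

Put $\alpha=\alpha_0/3$. Since $\nu_n=O(n)$, we can fix $\zeta\in(0,1)$ so small that, whenever $\zeta_n\le\zeta$,
$$
dP_n^{\Sigma_n}/dP_n^{(1-\zeta)\Sigma}\le\{(1+\zeta)/(1-\zeta)\}^{\nu_n/2}\le e^{n\alpha}.
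$$
The dominating prior does not depend on the data, so Fubini's theorem gives
$$
E_G\Big\{(1-T_n)\,1(\zeta_n\le\zeta)\int_{H\notin\mathcal N}R_n\,dP_n^{\Sigma_n}\Big\}\le e^{-2n\alpha}.
$$
Together with (E1), this shows that the posterior probability of $\mathcal N$ tends to one in probability.

Finally, $G$ is not predictor-free, so by the last assertion of Theorem 3 it is not a tilt. The weak topology is metrizable, and Proposition 2 therefore supplies a weak neighbourhood of $G$ disjoint from $\bigcup_{\theta\ge a}\mathcal M_\theta$. The posterior probability of $\theta\ge a$ tends to zero in probability. ∎

## Appendix F. Proof of Corollary 1

Suppose that members of $\mathcal R$, with median functions $m_n$ and error distributions $H^n$, converge to $G$. Along a subsequence they converge in total variation for $Q$-almost every $x$. Since $H^n_x(0)=1/2$, we have $\Phi[\{m_n(x)-\mu(x)\}/\sigma(x)]\to1/2$, and hence $m_n(x)\to\mu(x)$. Continuity of translation in $L^1$ and dominated convergence then give $\|H^n-G^0\|\to0$, where $G^0_x=N\{0,\sigma(x)^2\}$.

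The distribution $G^0$ is regular, has median zero and is not predictor-free, so it is not a tilt. By Theorem 3 it is a two-sided Cox model. Choose $x_0,\ldots,x_r$ with distinct values $\sigma_j=\sigma(x_j)$, and $a_j$, not all zero, with $\sum_ja_jd(x_j)=0$. Differentiating $\sum_ja_j\log\lambda^+(y\mid x_j)=0$ gives
$$
\sum_ja_j\left[-\frac{y}{\sigma_j^2}+\frac{\phi(y/\sigma_j)}{\sigma_j\{1-\Phi(y/\sigma_j)\}}\right]=0
$$
for $y>0$, and hence as an identity of meromorphic functions.

The entire function $1-\Phi$ has a complex zero. Otherwise Hadamard's theorem would make it the exponential of a polynomial of degree at most two, which is incompatible with its limits at $\pm\infty$. Let $z_0\ne0$ be a zero of least modulus. Among the terms with $a_j\ne0$, the one with the smallest $\sigma_j$ has a pole at $\sigma_jz_0$ that no other term shares. This contradiction completes the proof. ∎
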